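# Selecting Snapshots in the Cross-Entropy Method: The Optimal Trade-off between Variance and High-Fidelity Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study importance sampling of a rare event, tuned by the cross-entropy (CE) method, when the score comes from an expensive model with certified reduced basis approximations. Héas showed that a precomputed hierarchy of approximations preserves the convergence of the CE method, at the price of an extra term in the squared coefficient of variation (SCV). His theorem is asymptotic, its SCV formula needs zero-variance densities in the parametric family, and his estimator solves the high-fidelity model at every final sample. We instead draw snapshots at random among the samples that the reduced model leaves undecided. For any sample size and any biasing distribution with bounded SCV, $O(N)$ solves give an unbiased estimator of the probability $p_A$ whose additional SCV is of order at most $N^{-1}\min\{\omega_N/p_A,\ \omega_N^2/p_A^2\}$. Here $\omega_N$ is an explicit function of the probabilities that the best subspaces leave undecided. We prove a matching lower bound for all snapshot-based algorithms, for every decay of these probabilities and every degree of rarity. The same rule computes the iterates of the standard CE method, again with an optimal number of solves.

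**Key words.** Rare event simulation, importance sampling, cross-entropy method, reduced basis, certified error bound, minimax lower bound.

## 1. Introduction

Plain Monte Carlo needs about $1/p_A$ evaluations of a score function to estimate a small probability $p_A$. Importance sampling (IS) lowers this number by drawing from a biasing distribution, and the CE method [21, 15] learns such a distribution along a sequence of nested events. Thousands of evaluations are still needed. When each is the solution of a partial differential equation (PDE), these high-fidelity solves dominate the cost.

We address the following question: if a certified reduced model is available, what accuracy can be reached with $N$ solves?

Surrogates were brought into the CE method by the hybrid scheme of [17] and the preconditioner of [18]. Héas [14] selects a surrogate from a precomputed hierarchy at each iteration. He proves that the convergence of the standard method is preserved, and he computes the asymptotic SCV. His complexity bound remains that of the standard method. Selective refinement [10, 11, 12] raises the accuracy sample by sample, and was applied to the CE method in [20]. Its cost analysis assumes a hierarchy with a prescribed uniform convergence rate and a regular distribution of the score.

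Other methods enrich the reduced basis during the run. Chen and Quarteroni [5] add snapshots until the samples are classified with certainty. Cérou, Héas and Rousset [3, 4] draw snapshots from surrogate target distributions. In an idealized setting they obtain unbiased estimators, with a variance of order $1/N$ in the number of snapshots. The theory of greedy reduced bases [2, 8] controls the uniform error under uniform approximability assumptions. To our knowledge, the best possible dependence of the variance on $N$ and $p_A$ has not been determined.

We determine it, and strengthen the main theorem of [14] in three ways.

1. The biasing distributions are those of the standard CE method at every sample size, so the extra SCV term of [14] disappears. The number of solves is within a logarithmic factor of the cost of the best reduced space chosen in hindsight.
2. The final estimator uses a prescribed number of solves, whatever its sample size. Its SCV bound is non-asymptotic and needs no zero-variance density in the parametric family.
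3. The cost and variance bounds are optimal, up to universal constants, among all algorithms that build reduced spaces from snapshots. The optimality statement of [14] compares relaxed sets for one fixed surrogate.

Beyond the setting of [14], we allow on-line enrichment and assume that the error bound is quasi-optimal. We assume nothing about smoothness, the shape of the event, or the distribution of the score.

Several ideas are borrowed. Solving only at undecided samples comes from [17, 5, 10], and removing a surrogate's bias by sampling appears in [9]. Sampling at random and discarding what has been settled is used in linear programming [7], active learning [16] and column subset selection [6]. Our counting lemma uses backward analysis [22], and our lower bounds use averaging over random problems [1].

Section 2 gives the ingredients, and Section 3 recalls the existing algorithms. Section 4 describes the new algorithm, which is analyzed in Section 5. Section 6 derives explicit rates. Three lemmas are proved in the appendices.

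## 2. Rare Event Estimation with Certified Reduced Models

Let $\mu$ be a probability distribution on a space $\mathcal X$, and let $\phi:\mathcal X\to\mathbb R$ be a score. The rare event is $A=\{\phi\ge\gamma^\star\}$. We write $p_B=\mu(B)$ and assume $p_A>0$. Distributions are identified with their densities, and all maps are measurable.

### 2.1. First Ingredient: Importance Sampling

Given $m'$ independent samples $z_i$ from a density $\nu$ whose support contains that of $\mu$, the IS estimator and its SCV are
$$p^{IS}=\sum_{i=1}^{m'}w_i\mathbf 1_A(z_i),\qquad w_i=\frac{\mu(z_i)}{m'\nu(z_i)},\qquad S(\nu)=\frac{\mathbb E(p^{IS}-p_A)^2}{p_A^2}.\tag{2.1}$$
The zero-variance density of a set $B$ is $\nu_B^\star=\mathbf 1_B\,\mu/p_B$. In a family $\mathcal V=\{\nu^\theta:\theta\in\Theta\}$, the CE method seeks
$$\arg\max_{\nu^\theta\in\mathcal V}\int_A\ln\nu^\theta\,d\mu.\tag{2.2}$$

### 2.2. Second Ingredient: Reduced Models and Error Bounds

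As in [14], $\phi=h\circ f^\star$, where $f^\star:\mathcal X\to\mathbb R^q$ is the high-fidelity model. The norm on $\mathbb R^q$ comes from an inner product. We assume that $h$ is Lipschitz, and scale the norm so that the constant is one. A *solve* is an evaluation of $f^\star$, and its result is a *snapshot*.

For a subspace $V$, the reduced model returns $f_V(x)\in V$ and a bound $\epsilon_V(x)\ge\|f^\star(x)-f_V(x)\|$. Thus
$$\phi(x)\in I_V(x):=\big[h(f_V(x))-\epsilon_V(x),\ h(f_V(x))+\epsilon_V(x)\big].$$
We denote by $V_0$ the space available at the start. It may be $\{0\}$, or the largest space of a precomputed hierarchy. The quality of the reduced model is described by a function $\Lambda:\mathcal X\to[1,\infty)$ such that
$$\epsilon_V(x)\le\Lambda(x)\operatorname{dist}(f^\star(x),V)\qquad\text{for all }V\supseteq V_0.\tag{2.3}$$

### 2.3. Third Ingredient: Widths of the Event

The following quantities serve only in the analysis. For any subspace $W$, not necessarily spanned by snapshots, put
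$$d_W(x)=\operatorname{dist}(f^\star(x),V_0+W),\qquad R_W(x)=\{t\in\mathbb R:|t-\phi(x)|\le4\Lambda(x)d_W(x)\}.$$
By (2.3), $R_W(x)$ contains $I_{V_0+W}(x)$, with a factor two to spare. So $B_W=\{x:\gamma^\star\in R_W(x)\}$ is the region that $W$ may leave undecided. Define
$$a_n=\inf_{\dim W<n}\mu(B_W),\qquad \omega_N=\max_{1\le k\le N}e^{-N/k}(a_1\cdots a_k)^{1/k}.\tag{2.4}$$
The *widths* $a_n$ are nonincreasing. They require accuracy only in proportion to the distance from the threshold, and only in probability. The expression for $\omega_N$ has the form of the entropy numbers of a diagonal operator [13].

For a finite list of samples $z_1,\dots,z_m$, the corresponding quantities are
$$U(W)=\max_{t\in\mathbb R}\#\{i:t\in R_W(z_i)\},\qquad u_n=\min_{\dim W<n}U(W),\qquad \Psi=\sum_{n\ge1}\log_2^+\frac{8u_n}{n},\tag{2.5}$$
where $\log^+=\max(\log,0)$. Note that $1\le u_n\le m$, so $\Psi\ge3$. Since $\sum_{n\ge1}\ln^+(y/n)\le y$ for $y>0$,
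$$\Psi\le\dim W\cdot\log_2(8m)+12\,U(W)\qquad\text{for every subspace }W.\tag{2.6}$$

## 3. Existing Recipes

### 3.1. Standard CE Algorithm

The reference method is the one recalled in [14, Algorithms 1 and 2]. We suppose that the maximizer in step 3 exists and is chosen by a fixed rule.

**Algorithm 1 (standard CE method).** The inputs are $m$, $\rho\in(0,1)$, $\delta>0$, $\beta>1$ and $\nu_0$. Set $m_{-1}=m$, $\rho_{-1}=\rho$ and $\gamma_{-1}=-\infty$. For $j=0,1,\dots$:

1. Set $\bar\gamma_j=\min(\gamma^\star,\gamma_{j-1}+\delta)$ and draw $m_j=m_{j-1}$ samples from $\nu_j$. While no score reaches $\bar\gamma_j$, draw further samples to raise $m_j$ to $\lceil\beta m_j\rceil$.
2. Set $\rho_j=\min\big(\rho_{j-1},\ \#\{i:\phi(z_i)\ge\bar\gamma_j\}/m_j\big)$. Let $\gamma_j$ be the $\lceil\rho_jm_j\rceil$-th largest score.
3. Set $\hat A_{j+1}=\{\phi\ge\min(\gamma_j,\gamma^\star)\}$ and
$$\nu_{j+1}\in\arg\max_{\nu^\theta\in\mathcal V}\sum_i\mathbf 1_{\hat A_{j+1}}(z_i)\frac{\mu(z_i)}{\nu_j(z_i)}\ln\nu^\theta(z_i).$$
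4. If $\gamma_j\ge\gamma^\star$, set $J=j+1$ and stop.

The probability is then estimated by (2.1) with $\nu=\nu_J$. We call *batch* a group of samples drawn together in step 1.

### 3.2. CE Algorithm with a Precomputed Hierarchy

The algorithm of [14] picks one surrogate $\phi^{(k)}$ per iteration. It replaces $\hat A_j$ by a relaxed set $\hat A_j^{(k)}$, a superlevel set of $\phi^{(k)}$ whose level is shifted according to the largest error bound in the sample. If no surrogate is accurate enough, it uses the high-fidelity model on the whole sample. The final estimate always does so.

## 4. Recipe for Selecting Snapshots

### 4.1. The Proposed Algorithm

Algorithm 1 uses the scores through two kinds of query. A *level query* compares all scores with a given number $t$. A *rank query* finds the $r$-th largest score and compares all scores with it. One routine handles both. For a set of indices $Q$, write $w(Q)=\sum_{i\in Q}w_i$.

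**Algorithm 2 (random selection of snapshots).** The inputs are samples $z_i$, weights $w_i\ge0$, the current space $V\supseteq V_0$, and a level $t$ or a rank $r$.

1. Set $I_i=I_V(z_i)$ for all $i$.
2. For a level query, the *bracket* is $\{t\}$. For a rank query, it runs from the $r$-th largest lower endpoint of the $I_i$ to the $r$-th largest upper endpoint. The *pool* $P$ is the set of $i$ such that $I_i$ meets the bracket and is not a single point.
3. If $w(P)=0$, stop. Otherwise draw $i\in P$ with probability $w_i/w(P)$, solve at $z_i$, and set $I_i=\{\phi(z_i)\}$.
4. Add $f^\star(z_i)$ to $V$, replace $I_l$ by $I_l\cap I_V(z_l)$ for all $l\in P$, and return to step 2.

The intervals, the bracket and the pool can only shrink, and no index is drawn twice. At each draw, $\phi(z_i)\in I_i\subseteq I_V(z_i)$ for every $i\in P$.

**Algorithm 3 (CE method with snapshot selection).** The inputs are those of Algorithm 1, a final sample size $m'$ and an integer $N\ge1$.

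1. *Adaptation.* Starting from $V=V_0$, run Algorithm 1. Answer its queries batch by batch with Algorithm 2 and unit weights.
2. *Enrichment.* Draw $m'$ samples from $\nu=\nu_J$. Run Algorithm 2 at level $\gamma^\star$ with the weights (2.1), for at most $42N$ draws. Let $P$ be the remaining pool and $M=w(P)$.
3. *Estimation.* If $M>0$, draw $i_1,\dots,i_N$ independently from $P$ with probabilities $w_i/M$, and solve at these samples. Return
$$\tilde p=\sum_{i\notin P}w_i\mathbf 1_A(z_i)+\frac MN\sum_{l=1}^N\mathbf 1_A(z_{i_l}),$$
omitting the last term if $M=0$.

For $i\notin P$, the value $\mathbf 1_A(z_i)$ can be read from $I_i$. The algorithm uses neither $\Lambda$ nor the widths.

### 4.2. Computational Saving

Steps 2 and 3 make at most $43N$ solves, whatever $m'$ is. Each draw of Algorithm 2 costs one solve, one basis update, and one reduced evaluation per sample in the pool. For problems with affine parameter dependence, the reduced solution and its error bound have a cost independent of $q$ [19]. We count solves only, which is the relevant measure when $q$ is large.

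## 5. Non-Asymptotic Analysis

### 5.1. Assumptions

**Assumption A.** The supports of $\nu_0$ and of every $\nu^\theta\in\mathcal V$ contain that of $\mu$.

**Assumption B.** The set $\Theta$ is compact, $\ln\nu^\theta(x)$ is continuous in $\theta$, and the functions $|\ln\nu^\theta|$ have a common $\mu$-integrable bound.

**Assumption C.** Inequality (2.3) holds.

Assumptions A and B are those of [14], and B is used only to quote its convergence statement. Assumption C holds for the usual reduced basis methods. For instance, let $K(x)f^\star(x)=b(x)$ and let $f_V(x)$ minimize the residual over $V$. Let $\epsilon_V(x)$ be the residual norm divided by a positive lower bound $\underline\sigma(x)$ on the least singular value of $K(x)$. Then (2.3) holds with $\Lambda=\|K\|/\underline\sigma$. Galerkin approximations of coercive problems satisfy it by Céa's lemma. The function $\Lambda$ may be unbounded.

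### 5.2. Previous Results

Let $\hat J_{\max}=\lceil(\gamma^\star-\gamma_0)_+/\delta\rceil+1$.

**Theorem 5.1** ([15]; [14, Theorems 5.1 and 5.2]). *Under Assumptions A and B, as the sample sizes tend to infinity, the final biasing distributions of the methods of Sections 3.1 and 3.2 converge almost surely to (2.2), in at most $\hat J_{\max}$ iterations. Suppose also that $\mathcal V$ contains the zero-variance density of the set used at iteration $j$. Then, asymptotically and with $m'=m_j$, the two methods give respectively*
$$S(\nu_j)=\frac{p_{\hat A_j\setminus A}}{m_jp_A}\qquad\text{and}\qquad S(\nu_j)=\frac{p_{\hat A_j\setminus A}+p_{\hat A_j^{(k)}\setminus\hat A_j}}{m_jp_A}.\tag{5.1}$$
*The second value is minimal among the feasible relaxed sets of the selected surrogate. Both methods have zero SCV at $j=J$ if $\nu_A^\star\in\mathcal V$.*

### 5.3. Main Results

**Theorem 5.2.** *Under Assumptions A and C, Algorithm 3 has the following properties for all $m,m',N\ge1$.*

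1. *On the same samples, its adaptation step produces the same $\nu_j$, $\hat A_j$, $m_j$, $\rho_j$ and $J\le\hat J_{\max}$ as Algorithm 1. Under Assumption B it therefore inherits the conclusions of Theorem 5.1 for the standard method, with the first formula in (5.1).*
2. *Given a batch and everything that precedes it, the expected number of solves spent on this batch is at most $C\Psi$, where $C$ is a universal constant.*
3. *Condition on the adaptation step. Let $\nu$ be $\nu_J$, any $\nu_j$, or any other density whose support contains that of $\mu$. Then $\tilde p$ is unbiased, uses at most $43N$ solves, and*
$$\frac{\mathbb E(\tilde p-p_A)^2}{p_A^2}\le S(\nu)+\frac1N\min\left\{\frac{17\omega_N}{p_A}\sqrt{1+S(\nu)},\ \Big(\frac{17\omega_N}{p_A}\Big)^2\right\}.\tag{5.2}$$

The first statement does not use Assumption C. It is compatible with the minimality in Theorem 5.1, because we do not restrict ourselves to level sets of a single surrogate. By (2.6), the second statement compares the algorithm with every reduced space at once, including one chosen with knowledge of all the solutions.

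For the converse, a *snapshot-based algorithm* is any adaptive, possibly randomized procedure with the following access to the problem. It knows $\mathcal X,\mu,h,\gamma^\star$ and $V_0$. It may solve at any point. It may call the reduced model at any point, free of charge, with any subspace of the span of $V_0$ and its snapshots. Its output may be biased. All problems in the next theorem have $h=\|\cdot\|_\infty$, as in the application of [14], and satisfy Assumption C with $\Lambda=2$.

**Theorem 5.3.** *There is a universal constant $c>0$ such that the following hold.*

1. *Let $1\ge\bar a_1\ge\bar a_2\ge\dots\ge0$, $p\in(0,1/2]$ and $N\ge1$. Define $\bar\omega_N$ from $(\bar a_n)$ as in (2.4). For every snapshot-based estimator $\hat p$ using at most $N/4$ solves, there is a problem with $a_n\le\bar a_n$ for all $n$ and $p\le p_A\le65p$ on which*
$$\frac{\mathbb E(\hat p-p_A)^2}{p_A^2}\ge c\min\Big\{1,\ \frac{\bar\omega_N}{Np},\ \frac{\bar\omega_N^2}{Np^2}\Big\}.\tag{5.3}$$
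2. *Let $\bar u_1\ge\bar u_2\ge\dots\ge1$ be integers, and define $\bar\Psi$ from them as in (2.5). Consider the problems and lists of samples with $u_n\le\bar u_n$ for all $n$. A snapshot-based algorithm that counts the samples in $A$ correctly, with probability at least $2/3$ on each of them, makes at least $\bar\Psi/40$ solves on average on one of them.*
3. *A deterministic snapshot-based algorithm that always counts correctly makes at least $m$ solves on some list of $m$ samples with $\Psi\le\log_2m+15$.*

For a proposal of finite variance, such as $\nu=\mu$, the term $S(\nu)$ tends to zero as $m'\to\infty$ at no cost in solves. Hence (5.2) and (5.3) determine the minimax SCV, up to universal factors in the SCV and in the budget. The value one in (5.3) is attained by returning zero. The CE adaptation serves to make $S(\nu)$ small for moderate $m'$, and its cost depends on neither $m'$ nor $N$. The last statement shows that randomization is needed for the bound $C\Psi$.

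### 5.4. Proof of Theorem 5.2

Fix a subspace $W$. A sequence of distinct indices $(i_1,\dots,i_k)$ is a *$W$-chain* if, for each $l$,
$$\operatorname{dist}\big(f^\star(z_{i_l}),\ V_0+\operatorname{span}\{f^\star(z_{i_1}),\dots,f^\star(z_{i_{l-1}})\}\big)>2d_W(z_{i_l}).$$
Lemma A.1 shows that long chains are scarce. If $\dim W\le n$, then for every index set $Q$,
$$\sum_{W\text{-chains }(i_1,\dots,i_k)\text{ in }Q}w_{i_1}\cdots w_{i_k}\le\frac{(2n\,w(Q))^k}{k!}.\tag{5.4}$$

Chains arise in Algorithm 2 as follows. Suppose that $i\in P$ and that $I_i$ contains a number $t\notin R_W(z_i)$. By (2.3),
$$4\Lambda(z_i)d_W(z_i)<|\phi(z_i)-t|\le2\epsilon_V(z_i)\le2\Lambda(z_i)\operatorname{dist}(f^\star(z_i),V).\tag{5.5}$$
The space $V$ contains $V_0$ and all earlier snapshots. Therefore any sequence of draws at such indices is a $W$-chain. For $W=\{0\}$ there is no such index, since $\operatorname{dist}(f^\star(z_i),V)\le d_{\{0\}}(z_i)$.

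#### 5.4.1. First Statement: The Iterates

With unit weights, Algorithm 2 stops when the pool is empty. For a rank query, Lemma B.1(a) with $\Delta=0$ shows that the bracket then reduces to the $r$-th largest score. For both kinds of query, every $I_i$ is then a single point or excludes the level. All comparisons are therefore known.

At iteration $j\ge1$, submit each batch to a level query at $\bar\gamma_j$. This determines $m_j$ and $\rho_j$, and is unnecessary for $j=0$. Only the last batch of the iteration has scores reaching $\bar\gamma_j$, and it has at least $\lceil\rho_jm_j\rceil$ of them. A rank query on this batch thus gives $\gamma_j\ge\bar\gamma_j$, and the earlier batches lie outside $\hat A_{j+1}$. If $\gamma_j>\gamma^\star$, a further level query at $\gamma^\star$ identifies the samples in $\hat A_{j+1}$.

At most three queries per batch thus provide everything Algorithm 1 uses, and the iterates agree by induction. Step 1 ends almost surely because $\nu_j(A)>0$. Finally, $\gamma_j\ge\min(\gamma^\star,\gamma_0+j\delta)$ gives $J\le\hat J_{\max}$. $\square$

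#### 5.4.2. Second Statement: Cost of the Adaptation

Consider one query. For $\ell\ge0$, put $\Delta=2^\ell$ and call *phase $\ell$* the draws made while $3\Delta\le|P|<6\Delta$. Let $T_\ell$ be their number. At most two draws belong to no phase. Set
$$n_\ell=\#\{n\ge1:\ n\le2^\ell<4u_n\}.$$
The set counted is $\{1,\dots,n_\ell\}$. Summing over $\ell$ for each fixed $n$ gives $\sum_\ell n_\ell\le\Psi$. We show that $\mathbb ET_\ell\le2328\,n_\ell$.

If $n_\ell=\Delta$, this follows from $T_\ell\le3\Delta$. Otherwise $4u_{n_\ell+1}\le\Delta$, so there is a subspace $W$ with $\dim W\le n_\ell$ and $U(W)\le\Delta/4$.

For a rank query, let $g^-$ and $g^+$ be the levels of Lemma B.1. For a level query, let both equal $t$. At each draw of the phase, at least $\Delta$ pool intervals contain $g^-$ or $g^+$. Call such an index *good* if $R_W(z_i)$ contains neither level. At least $\Delta-2U(W)\ge\Delta/2$ indices are good. A draw therefore fails to be good with conditional probability at most $11/12$.

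By (5.5), the good draws form a $W$-chain. If $n_\ell=0$, no good index exists, so the phase is empty. Otherwise, condition on the start of the phase. Fix $k$ positions among the first $s$ draws, and a chain of length $k$ in the pool. The probability that the phase has at least $s$ draws, with exactly these good draws among the first $s$, is at most $(3\Delta)^{-k}(11/12)^{s-k}$. Using (5.4) with $w(Q)<6\Delta$,
$$\mathbb P(T_\ell\ge s)\le\sum_{k=0}^s\binom sk\frac{(4n_\ell)^k}{k!}\Big(\frac{11}{12}\Big)^{s-k}\le e^{96n_\ell}\Big(\frac{23}{24}\Big)^s.$$
The last step uses $(4n_\ell)^k/k!\le24^{-k}e^{96n_\ell}$. Hence
$$\mathbb ET_\ell\le\sum_{s\ge1}\min\{1,e^{96n_\ell-s/24}\}\le2304\,n_\ell+24\le2328\,n_\ell.$$
A batch therefore costs at most $3(2+2328\Psi)\le C\Psi$ solves on average. $\square$

#### 5.4.3. Third Statement: Squared Coefficient of Variation

The main point is that the weight of the remaining pool can be bounded without any moment condition on $\mu/\nu$.

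**Proposition 5.4.** *In Algorithm 3, $\mathbb EM^2\le(17\omega_N)^2$.*

*Proof.* Write $\omega=\omega_N$. The samples are independent and $\mathbb E[w_i\mathbf 1_B(z_i)]=\mu(B)/m'$. So for any fixed sets $B_1,\dots,B_s$,
$$\mathbb E\sum_{i_1,\dots,i_s\text{ distinct}}\ \prod_{l=1}^sw_{i_l}\mathbf 1_{B_l}(z_{i_l})\le\prod_{l=1}^s\mu(B_l).\tag{5.6}$$
By the remark after (5.5), every sample in the pool lies in $B_{\{0\}}$, a set of probability $a_1$. If $a_1=0$, then $M=0$ almost surely. Assume now that $a_1>0$, so that $\omega\ge a_1e^{-N}>0$.

*Step 1: phases.* Let Algorithm 2 run without a limit on the draws. For $\ell\ge4$, put $x_\ell=2^\ell\omega$ and call *phase $\ell$* the draws made while $x_\ell<w(P)\le2x_\ell$. Let $T_\ell$ be their number and $T=\sum_{\ell\ge4}T_\ell$.

Put $n_\ell=\#\{n:a_n\ge x_\ell/4\}$. Taking $k=N$ in (2.4) gives $a_N\le e\omega<x_4/4$, so $n_4<N$. Taking $k=n_4$, when $n_4\ge1$, gives
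$$\sum_{\ell\ge4}n_\ell\le\sum_{n\le n_4}\log_2\frac{a_n}{\omega}\le\frac N{\ln2}.\tag{5.7}$$
Choose deterministic subspaces $W_\ell$ with $\dim W_\ell\le n_\ell$ and $\lambda_\ell:=\mu(B_{W_\ell})/x_\ell<1/4$. Call a draw of phase $\ell$ *bad* if its sample lies in $B_{W_\ell}$, and *good* otherwise. By (5.5), the good draws of phase $\ell$ form a $W_\ell$-chain.

*Step 2: the joint law of the phase lengths.* We claim that, for every finitely supported sequence $(s_\ell)$ of nonnegative integers,
$$\mathbb P(T_\ell=s_\ell\text{ for all }\ell)\le\prod_{\ell\ge4}\ \sum_{k=0}^{s_\ell}\binom{s_\ell}k\frac{(4n_\ell)^k}{k!}\lambda_\ell^{\,s_\ell-k}.\tag{5.8}$$
Condition on the samples. Phases occur in decreasing order of $\ell$, so $(s_\ell)$ determines the phase of each of the first $\sum_\ell s_\ell$ draws. A sequence of draws compatible with the event has probability at most the product of the factors $w_i/x_\ell$, one for each draw.

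Fix the positions of the good draws, say $k_\ell$ of them in phase $\ell$. Fix also the indices of the bad draws. Sum over the indices of the good draws, from the last phase to the first. Given the earlier draws, the pool at the start of phase $\ell$ is determined and has weight at most $2x_\ell$. By (5.4), the sum for this phase contributes a factor of at most $(4n_\ell)^{k_\ell}/k_\ell!$.

Now sum over the indices of the bad draws, which are distinct across all phases, and take the expectation over the samples. By (5.6), this contributes at most $\prod_\ell\lambda_\ell^{s_\ell-k_\ell}$. Summing over the positions proves (5.8).

*Step 3: the total length.* Multiply (5.8) by $2^{\sum s_\ell}$ and sum, using $\sum_{s\ge k}\binom sky^{s-k}=(1-y)^{-k-1}$. This gives
$$\mathbb E2^T\le\prod_{\ell\ge4}\frac1{1-2\lambda_\ell}\exp\Big(\frac{8n_\ell}{1-2\lambda_\ell}\Big)\le\exp\sum_{\ell\ge4}(4\lambda_\ell+16n_\ell).$$
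If $n_\ell\ge1$, then $4\lambda_\ell\le n_\ell$. If $n_\ell=0$, then $4\lambda_\ell=4a_1/x_\ell<1$, and these terms form a geometric series with sum at most $2$. By (5.7),
$$\mathbb E2^T\le\exp(2+17N/\ln2)\le2^{39N}.$$
Markov's inequality yields
$$\mathbb P(M>16\omega)\le\mathbb P(T>42N)\le2^{-3N}\le e^{-2N}.$$

*Step 4: the second moment.* If $M>y>0$, then $42N$ draws were made from pools of weight greater than $y$. They have distinct indices and their samples lie in $B_{\{0\}}$. Hence (5.6) gives $\mathbb P(M>y)\le(a_1/y)^{42N}$. Therefore
$$\mathbb EM^2\le(16\omega)^2+(2a_1)^2e^{-2N}+\int_{2a_1}^\infty2y\Big(\frac{a_1}y\Big)^{42N}dy\le256\omega^2+5a_1^2e^{-2N}\le261\omega^2.\qquad\square$$

To finish, condition on the samples and on the enrichment step. Then $\tilde p$ has mean $p^{IS}$, and its variance is at most
$$\frac MN\sum_{i\in P}w_i\mathbf 1_A(z_i)\le\frac1N\min\{Mp^{IS},M^2\}.$$
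So $\tilde p$ is unbiased, and its variance exceeds that of $p^{IS}$ by at most $N^{-1}\min\{\mathbb E[Mp^{IS}],\mathbb EM^2\}$. By the Cauchy–Schwarz inequality and Proposition 5.4, $\mathbb E[Mp^{IS}]\le17\omega_Np_A\sqrt{1+S(\nu)}$. This proves (5.2). $\square$

### 5.5. Proof of Theorem 5.3

We use the random problems of Appendix C. They consist of $k$ blocks of $b_1,\dots,b_k$ points. Each block has one special point, which lies in $A$ if a random bit $\xi_n$ equals one. Its other points lie outside $A$. Let $F_n$ be the event that the algorithm solves at the special point of block $n$. Let $H_b=\sum_{i=1}^b1/i\ge\ln(b+1)$. Lemma C.1 gives
$$\sum_{n\le k}H_{b_n}\mathbb P(F_n)\le\mathbb E[\text{number of solves}].\tag{5.9}$$
It also shows that the algorithm learns nothing about $\xi_n$ unless $F_n$ occurs.

#### 5.5.1. First Statement: Minimal Squared Coefficient of Variation

We may assume $\omega:=\bar\omega_N>0$. Let $k\le N$ attain the maximum defining $\omega$, and put $c_n=\ln(\bar a_n/\omega)$ for $n\le k$. Then $\sum_{n\le k}c_n=N$ and $\sum_{n<k}c_n\le N$. Hence $c_1\ge\dots\ge c_k\ge0$. Set
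$$\sigma^2=\frac14\min\Big\{p^2,\frac{\omega p}N,\frac{\omega^2}N\Big\},\quad y_n=\max\Big\{\frac{\sigma^2}p,\ \sigma\sqrt{\frac{c_n}N}\Big\},\quad \pi_n=\frac{\sigma^2c_n}{2Ny_n^2},\quad b_n=\lfloor e^{c_n/2}\rfloor.$$
Then $\pi_n\le1/2$, $y_n\le\sigma\le p/2$, and $y_n\le\omega e^{c_n/2}/(2N)$. In particular, $b_ny_n\le\bar a_n/(2N)$.

Give each point of block $n$ the mass $y_n$, and let $\mathbb P(\xi_n=1)=\pi_n$. The blocks have total mass at most $1/2$. Add a point of mass $p$ with $f^\star=2e_0$, which lies in $A$. Put the remaining mass on a point with $f^\star=0$. Both solutions lie in $V_0=\mathbb Re_0$, so these two points belong to no $B_W$. By Lemma C.1(a), $a_n\le\sum_{l=n}^kb_ly_l\le\bar a_n$ for all $n$.

We have $p_A=p+D$, where $D=\sum_ny_n\xi_n$ satisfies $\mathbb ED\le p/2$ and $\operatorname{var}D\le\sigma^2/2$. Let $\hat D$ be $\hat p-p$ clipped to $[0,64p]$.

Given the final information of the algorithm, $D$ is a known number plus
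$$Y=\sum_{n:\,F_n\text{ fails}}y_n(\xi_n-\pi_n).$$
Let $v$ be the conditional variance of $Y$. Since $H_{b_n}\ge c_n/2$, inequality (5.9) gives $\sum_nc_n\mathbb P(F_n)\le N/2$. Thus
$$\mathbb Ev\ge\frac{\sigma^2}{4N}\sum_nc_n(1-\mathbb P(F_n))\ge\frac{\sigma^2}8.$$

Conditionally, $Y$ is a sum of independent centered terms bounded by $\sigma$. So $\mathbb EY^4\le3v^2+\sigma^2v\le4\sigma^2v$, and Hölder's inequality gives $\mathbb E|Y|\ge v/(2\sigma)$. As $Y$ is centered, $\mathbb E|Y-t|\ge\frac12\mathbb E|Y|$ for every $t$. Removing the conditioning, we get $\mathbb E|\hat D-D|\ge\sigma/32$.

On $\{D>64p\}$ we have $|\hat D-D|\le D\le(D-\mathbb ED)^2/(16p)$. This event contributes at most $\sigma^2/(32p)\le\sigma/64$ to the expectation. On its complement, clipping does not increase the error. So on some problem with $p\le p_A\le65p$ we have $\mathbb E|\hat p-p_A|\ge\sigma/64$. Squaring gives (5.3). $\square$

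#### 5.5.2. Second and Third Statements: Minimal Cost of a Query

Let $k=\max\{n:\bar u_n\ge n\}$ and $b_n=\lfloor\bar u_n/k\rfloor$ for $n\le k$. Take fair bits, and let the list consist of all points of the blocks. For $n\le k$, Lemma C.1(a) and $\bar u_n\ge k$ give
$$u_n\le\mathbf 1_{n\ge2}+\sum_{l=n}^kb_l\le\mathbf 1_{n\ge2}+\frac{k-n+1}k\,\bar u_n\le\bar u_n.$$
For $n>k$, we have $u_n=1$.

The count to be found is $\sum_n\xi_n$. If some $F_n$ fails, the answer is right with conditional probability at most $1/2$. So all the $F_n$ hold together with probability at least $1/3$. By (5.9), the expected number of solves is at least $\frac13\sum_nH_{b_n}$. Since $\bar u_n\le k$ for $n>k$,
$$\bar\Psi\ln2\le\sum_{n\le k}\ln\frac{\bar u_n}k+\sum_{n\ge1}\ln^+\frac{8k}n\le\sum_{n\le k}H_{b_n}+8k\le9\sum_{n\le k}H_{b_n}.$$
The second statement follows, because $(\ln2)/27>1/40$.

For the third, take one block of $m$ points. Then (2.6) with $W=\mathbb Re_1$ gives $\Psi\le\log_2m+15$. In the notation of Appendix C, give each newly solved point the smallest depth not yet assigned. This is consistent with all earlier answers, since answers at hidden points depend on neither depth nor sign. The special point is then the last to be solved, and $\xi_1$ is undetermined before the $m$-th solve. $\square$

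## 6. Explicit Rates

### 6.1. Three Regimes of Decay

We give values of $N$ for which the second term of (5.2) is at most $\varepsilon^2$. By comparison, the estimator of [14] needs of order $\varepsilon^{-2}$ solves to reach this SCV, unless its proposal has zero variance.

*Finite dimension.* If $a_{d+1}=0$ for some $d\ge1$, then $\omega_N\le e^{-N/d}$. So $N\ge d\ln(17/(\varepsilon p_A))$ suffices. The solutions themselves need not lie in a low-dimensional space.

*Polynomial decay.* Suppose that $a_n\le\kappa p_An^{-s}$ for $n>d$, with $s>0$ and $\kappa,d\ge1$. Nothing is assumed for $n\le d$. Then
$$a_1\cdots a_k\le(d^s/p_A)^d(\kappa p_A)^k(k!)^{-s}.$$
For $N\ge2d\ln(d^s/p_A)$, this gives
$$\omega_N\le\kappa p_A\sup_{k>0}e^{-N/(2k)}(e/k)^s=\kappa p_A(2s/N)^s.$$
It is therefore enough to take
$$N=O\Big(d\ln\frac{d^s}{p_A}+\Big(\frac\kappa\varepsilon\Big)^{2/(2s+1)}\Big),$$
with a constant depending only on $s$. Rarity costs only an additive logarithmic term.

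Both terms are needed. In Theorem 5.3, take $\bar a_n=1$ for $n\le d$ and $\bar a_n=pn^{-s}$ afterwards. Then $\bar\omega_N\ge\max\{e^{-N/d},\,pN^{-s}/e\}$ for $N>d$. So the exponent $2/(2s+1)$ is optimal, and so is the order $d\ln(1/p_A)$ as $p_A\to0$.

*Exponential decay.* Suppose that $a_n\le\kappa\exp(-c_0n^\alpha)$. Then
$$\omega_N\le\kappa\max_k\exp\Big(-\frac Nk-\frac{c_0k^\alpha}{1+\alpha}\Big),$$
and $N=O\big(\ln^{1+1/\alpha}(\kappa/(\varepsilon p_A))\big)$ suffices.

### 6.2. A Parametrized PDE

Let $K(x)f^\star(x)=b$, with $K(x)=K_0+\sum_{i=1}^L\alpha_i(x)K_i$ and $\|K_0^{-1}(K(x)-K_0)\|\le\vartheta<1$. Suppose that $\Lambda$ is bounded. The first $k$ terms of the Neumann series lie in a space $W$ of dimension at most $k^L$, so $d_W=O(\vartheta^k)$.

If the score has a bounded density under $\mu$, the exponential regime applies with $\alpha=1/L$. Suppose it also has a bounded density under $\nu_j$. Counting pairs of overlapping intervals then gives $\mathbb EU(W)\le1+O(m^2\vartheta^k)$ for $m$ independent samples. By (2.6), such a batch costs $O(\ln^{L+1}m)$ solves in place of $m$. The constants do not depend on $q$ if the assumed bounds do not.

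This example is uniformly approximable, so an off-line weak greedy basis [2] would also give a polylogarithmic count, with a smaller power. Such a basis can serve as $V_0$. Theorem 5.2 also covers problems where no uniform approximation is available.

## 7. Conclusion

Drawing snapshots at random among the undecided samples reproduces the iterates of the standard CE method. It also gives an unbiased estimator whose variance is minimax optimal for its number of solves, up to constants, with bounds valid at every sample size.

The analysis has limits. The constants have not been optimized, and we report no experiments. The convergence of the biasing distribution is inherited from the standard method, and we give no finite-sample bound on $S(\nu_J)$. The lower bounds concern reduced models known only through certification and Assumption C, so more structure in a particular PDE may allow further savings.

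## Appendix A. Counting Chains

The first half of the proof is close in spirit to the comparisons between snapshot spaces and arbitrary subspaces in [2, 6].

**Lemma A.1.** *Inequality (5.4) holds.*

*Proof.* Project orthogonally onto $V_0^\perp$. Write $v_i$ for the image of $f^\star(z_i)$, and keep the name $W$ for the image of $W$. Then $d_W(z_i)=\operatorname{dist}(v_i,W)$.

In a finite index set $G$, call $i$ *exposed* if
$$\operatorname{dist}(v_i,\operatorname{span}\{v_l:l\in G\setminus\{i\}\})>2\operatorname{dist}(v_i,W).$$
Let $E$ be the set of exposed indices. The vectors $(v_i)_{i\in E}$ are linearly independent. Let $F$ be their span and $(v_i^*)$ the dual basis in $F$. The number $1/\|v_i^*\|$ is the distance from $v_i$ to the span of the other exposed vectors. Hence $\|v_i^*\|\operatorname{dist}(v_i,W)\le1/2$. With $\Pi$ denoting orthogonal projection,
$$|E|=\sum_{i\in E}\langle v_i^*,\Pi_Wv_i\rangle+\sum_{i\in E}\langle v_i^*,v_i-\Pi_Wv_i\rangle\le\operatorname{tr}(\Pi_W\Pi_F)+\frac{|E|}2\le n+\frac{|E|}2.$$
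Thus $|E|\le2n$.

If an ordering of $G$ is a chain, its last index is exposed, and removing that index leaves a chain. By induction, a set of $k$ indices has at most $(2n)^k$ orderings that are chains. Finally,
$$\sum_{G\subseteq Q,\ |G|=k}\ \prod_{i\in G}w_i\le\frac{w(Q)^k}{k!}.\qquad\square$$

## Appendix B. The Pool of a Rank Query

Let $\phi_{(1)}\ge\dots\ge\phi_{(m)}$ be the ordered scores. Put $\phi_{(l)}=+\infty$ for $l\le0$ and $\phi_{(l)}=-\infty$ for $l>m$.

**Lemma B.1.** *For an integer $\Delta\ge0$, let $g^+=\phi_{(r-\Delta)}$ and $g^-=\phi_{(r+\Delta)}$. More than $\Delta$ pool intervals contain $g^-$ or $g^+$ in each of the following cases:*

- *(a) the bracket is not contained in $[g^-,g^+]$;*
- *(b) $\Delta\ge1$ and $|P|\ge3\Delta$.*

*Proof.* The bracket always contains $\phi_{(r)}$. If its upper end exceeds $g^+$, it contains $g^+$, and at least $r$ intervals extend above $g^+$. At most $r-\Delta-1$ scores exceed $g^+$. So at least $\Delta+1$ intervals extend above $g^+$ and have a score at most $g^+$. They contain $g^+$ and are not single points, so they belong to the pool.

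If the lower end is below $g^-$, at least $m-r+1$ intervals extend below $g^-$. At most $m-r-\Delta$ scores are below $g^-$, and the same argument applies. This proves (a).

For (b), we may now assume that the bracket lies in $[g^-,g^+]$. A pool interval containing neither level then lies strictly between them, and so does its score. There are at most $2\Delta-1$ such scores. This leaves at least $\Delta+1$ other pool intervals. $\square$

## Appendix C. A Family of Hard Problems

Take $k$ disjoint blocks of $b_1,\dots,b_k$ points. Equip $\mathbb R^q$ with its Euclidean norm and a canonical basis consisting of $e_0,e_1,\dots,e_k$ and one vector $e_x$ for each point $x$. Let $V_0=\mathbb Re_0$, $h=\|\cdot\|_\infty$ and $\gamma^\star=1$.

Reserve $b_n$ positive integers for block $n$, with no integer used twice. Assign them as *depths* to the points of the block by a uniformly random bijection. The deepest point of a block is its special point. The bijections and the bits $\xi_1,\dots,\xi_k$ are independent.

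For $x$ in block $n$, put $\tau_x=100^{-\operatorname{depth}(x)}$. Let $s_x=2\xi_n-1$ if $x$ is special, and $s_x=-1$ otherwise. Define
$$f^\star(x)=(1+s_x\tau_x)e_n+\frac{\tau_x}{16}e_x,\qquad\text{so that}\qquad\phi(x)=1+s_x\tau_x.$$
The reduced model is
$$(f_V(x),\epsilon_V(x))=\begin{cases}\big(\Pi_Ve_n,\ \tfrac43\operatorname{dist}(e_n,V)\big)&\text{if }\|f^\star(x)-e_n\|\le\tfrac13\operatorname{dist}(e_n,V),\\[2pt]\big(\Pi_Vf^\star(x),\ \operatorname{dist}(f^\star(x),V)\big)&\text{otherwise.}\end{cases}\tag{C.1}$$
At the two extra points of Section 5.5.1, use the second line. By the triangle inequality, $\epsilon_V$ is a valid error bound and (2.3) holds with $\Lambda=2$.

We give the algorithm some extra information. When it solves at $x$, we *reveal* the depth and sign of every point of that block that is not deeper than $x$. Points not yet revealed are *hidden*.

**Lemma C.1.**

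- *(a) Let $W=\operatorname{span}\{e_1,\dots,e_{n-1}\}$ with $n\le k+1$. For $x$ in the first $n-1$ blocks, the intervals $R_W(x)$ are pairwise disjoint and do not contain $\gamma^\star$.*
- *(b) Every snapshot-based algorithm satisfies (5.9). Given its final information, the bits $\xi_n$ for which $F_n$ fails are independent and keep their initial laws.*

*Proof.* (a) Here $d_W(x)=\tau_x/16$. So $R_W(x)$ has center $1+s_x\tau_x$ and radius $\tau_x/2$. The claim follows because the depths are distinct.

(b) We first show that hidden points always fall in the first case of (C.1). Let $\tau$ be the least $\tau_x$ among the revealed points of block $n$, with $\tau=1$ if there are none. The vector
$$y=e_n-\sum_{x\text{ revealed in block }n}\frac{16(1+s_x\tau_x)}{\tau_x}\,e_x$$
is orthogonal to $V_0$ and to every snapshot computed so far. Summing a geometric series gives $\|y\|\le17/\tau$. Every admissible $V$ therefore satisfies $\operatorname{dist}(e_n,V)\ge1/\|y\|\ge\tau/17$. For a hidden $x$ in the block,
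$$\|f^\star(x)-e_n\|\le1.01\,\tau_x\le\frac{1.01\,\tau}{100}\le\frac{\tau}{51}\le\frac13\operatorname{dist}(e_n,V),$$
as claimed.

All answers of the reduced model are thus functions of the query and the revealed data. By induction on the solves, the remaining depths stay uniformly assigned to the hidden points of each block. The bits of the hidden special points stay independent, with their initial laws. A special point is revealed only when it is solved. This proves the second claim in (b).

Let $\eta_n$ be the number of hidden points in block $n$, and put $\Phi=\sum_nH_{\eta_n}$, with $H_0=0$. A solve at a hidden point of block $n$ replaces $\eta_n$ by a uniform element of $\{0,\dots,\eta_n-1\}$. Since
$$\frac1\eta\sum_{l=0}^{\eta-1}H_l=H_\eta-1,$$
this lowers $\Phi$ by one in conditional expectation. Other operations leave $\Phi$ unchanged. There are at most $\sum_nb_n$ solves at hidden points, so optional stopping applies. The expected total decrease of $\Phi$ is therefore at most the expected number of solves. This decrease is at least $\sum_nH_{b_n}\mathbf 1_{F_n}$, which proves (5.9). $\square$
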